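\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strategic PAC Learnability without a Definable Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
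In strategic classification, individuals pay to change their features in response to a classifier. Filmus, Moran, Nesterova, Rosenfeld and Shlimovich proved that learning remains possible when the hypotheses and the cost are both definable in $\R_{\exp}$. We ask whether the assumption on the cost can be removed.

On two-dimensional surfaces it can. Every class definable in an o-minimal structure is learnable under every shortest-path cost, with arbitrary individual budgets and with a bound independent of both. This holds on a definable feature space if and only if the space contains no three sheets joined along a curve. In the plane, semialgebraic classifiers of total degree $D$ have strategic VC dimension $O(D^2)$ under all such costs. This is tight for every norm, and improves on the bound $O(D^4\log D)$ that their theorem gives for polynomial classifiers with a semialgebraic norm.

In higher dimensions we study arbitrary norms. A translation-invariant definable class can be learnable under all of them only if its normal directions lie on one fixed curve, with finitely many exceptions per hypothesis. We prove the converse for convex acceptance regions, convex rejection regions, and rotation-invariant classes.
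\end{abstract}

\section{Introduction}

Strategic classification concerns decision rules that are applied to people who can react to them~\cite{hardt}. Suppose that a lender publishes a rule based on income and debt. An applicant who would be rejected may take extra work or repay a loan, if the effort is worth it. The lender must therefore learn which applicants can \emph{reach} the acceptance region. This depends both on the rule and on the cost of changing features.

Filmus et al.~\cite{source} showed that reachability can turn a class of VC dimension one into a non-learnable class, even when the cost is the usual distance on the line. They also showed that this cannot happen if the hypotheses and the cost are both definable in $\R_{\exp}$. Their negative result pairs arbitrary hypotheses with a tame cost, and their positive results need both to be tame.

The lender faces the remaining combination. It chooses its model, and standard models are definable. It does not choose the cost, which need not be given by a formula at all. This leads to our question: \emph{when does tameness of the hypothesis class alone guarantee strategic learnability?}

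\paragraph{Shortest paths can replace formulas.}
Something must be assumed, since even halfplanes are not learnable if each individual has a separate norm~\cite{sundaram}. We assume that features change continuously and that the price of a change is the price of the cheapest route. Prices may depend arbitrarily on position and direction, and each individual may have a different budget. Such a cost can define the integers, so the induced class need not be definable in any o-minimal structure. Nevertheless, on a surface, the induced class is learnable for every definable hypothesis class.

\paragraph{Dimension matters.}
For halfspaces, one shared norm is harmless in every dimension~\cite{cullina,sundaram}. We show that from dimension three onward few other classes have this property.

\subsection{Overview of Main Results}

\begin{itemize}[leftmargin=1em,itemsep=0.2em]
\item \textbf{The feature spaces on which the cost may be arbitrary.}
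Main Theorem~\ref{main:space} characterizes the definable feature spaces on which every definable class is learnable under every shortest-path cost. There is a single topological obstruction.

\item \textbf{Optimal bounds in the plane.}
Main Theorem~\ref{main:plane} shows that polynomial classifiers of degree $D$ have strategic VC dimension $O(D^2)$ under every such cost. This is the order of their ordinary VC dimension.

\item \textbf{Arbitrary norms in every dimension.}
Main Theorem~\ref{main:norm} gives a necessary condition for a translation-invariant class to be learnable under all norms, and proves it sufficient for several broad families of classes.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prel} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:related}--\ref{sec:examples} contain related work, discussion and examples. Section~\ref{sec:background} lists the known facts that we use, and Sections~\ref{sec:proof1}--\ref{sec:proof3} give the proofs.

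\section{Preliminaries}\label{sec:prel}

\paragraph{Strategic classification.}
Let $X\subseteq\R^l$ be the feature space. We identify a hypothesis with the set of points it accepts. For a neighborhood system $\cN=\{N_x\subseteq X:x\in X\}$ and a class $\cH$, put
\[
h^{\cN}=\{x:N_x\cap h\ne\emptyset\},\qquad \cH^{\cN}=\{h^{\cN}:h\in\cH\}.
\]
We call a class \emph{learnable} if its VC dimension $d$ is finite. Under the usual measurability conditions this is PAC learnability, with $O((d+\log(1/\delta))/\varepsilon)$ examples in the realizable case~\cite{hanneke}.

\paragraph{Definability.}
\emph{Definable} means definable with parameters in a fixed o-minimal expansion of the real field, such as $\R_{\exp}$. A class $\{h_a\}$ is definable if the set $\{(a,x):x\in h_a\}$ is.

\begin{definition}[Geodesic neighborhood system]
A \emph{geodesic cost} is a function $c\colon X\times X\to[0,\infty]$ that vanishes on the diagonal, satisfies the triangle inequality, and has the following property. Whenever $c(x,y)<\infty$, there is a continuous path in $X$ from $x$ to $y$, called a \emph{geodesic}, all of whose points $z$ satisfy
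\[
c(x,z)+c(z,y)=c(x,y).
\]
A neighborhood system is \emph{geodesic} if $N_x=\{y:c(x,y)\le r(x)\}$ for a geodesic cost $c$ and an arbitrary budget function $r\colon X\to[0,\infty)$.
\end{definition}

The cost need not be symmetric or continuous. All norms and all complete Riemannian distances are geodesic costs.

\paragraph{Shattering sets.}
A family $\cB$ \emph{shatters} the sets $A_1,\dots,A_n$ if for every $S\subseteq[n]$ some $B\in\cB$ meets exactly those $A_i$ with $i\in S$. Let $\sh(\cA;\cB)$ be the supremum of the $n$ for which $\cB$ shatters $n$ members of $\cA$. Then $\VC(\cH^{\cN})=\sh(\cN;\cH)$. The \emph{region dimension} $\reg(\cB)$ is the supremum of the $n$ for which $\cB$ shatters $n$ pairwise disjoint path-connected subsets of $X$.

\section{Main results}\label{sec:main}

\subsection{Qualitative bounds}

A \emph{book} is a space homeomorphic to three closed squares glued along a common side. Curves and surfaces contain no book. Every nonempty open subset of $\R^3$ contains one.

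\begin{maintheorem}[When the cost need not be definable]\label{main:space}
For a definable set $X\subseteq\R^l$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item $X$ contains no book.
\item For every definable class $\cH$ on $X$ there is a constant $C$ such that $\VC(\cH^{\cN})\le C$ for every geodesic neighborhood system $\cN$ on $X$.
\item The class of singletons is learnable under every geodesic neighborhood system on $X$.
\end{enumerate}
\end{maintheorem}

The difficulty is that a neighborhood boundary and a decision boundary can cross infinitely often. We therefore never overlay the two families. We cut $X$ into connected cells using the hypotheses alone, and show that geodesic neighborhoods cannot shatter many disjoint cells.

The argument also handles two families that are tame for unrelated reasons. The \emph{cells} of $A_1,\dots,A_m\subseteq X$ are the path components of the atoms of the Boolean algebra they generate. A family has \emph{polynomial cell growth} if there are constants $C,b$ such that any $m$ members have at most $Cm^b$ cells. Definable families have this property, and homeomorphisms of $X$ preserve it.

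\begin{theorem}[Separate tameness suffices]\label{thm:two}
Let $X$ be a definable set containing no book, and let $\cA,\cB$ be families of subsets of $X$ with polynomial cell growth. Then $\sh(\cA;\cB)$ is bounded in terms of $X$ and the growth constants.
\end{theorem}

\subsection{Quantitative bounds}

Let $\cS_D$ consist of all subsets of $\R^2$ given by a Boolean combination of sign conditions on polynomials whose degrees sum to at most $D$. It contains the class $\mathcal P_D$ of polynomial classifiers $\{P\ge0\}$ with $\deg P\le D$.

\begin{maintheorem}[Optimal strategic VC dimension in the plane]\label{main:plane}
There is an absolute constant $C$ such that, for every $D\ge1$ and every geodesic neighborhood system $\cN$ on $\R^2$,
\[
\VC(\cS_D^{\cN})\le CD^2.
\]
For every norm and every constant positive budget, $\VC(\mathcal P_D^{\cN})\ge\binom{D+2}{2}$.
\end{maintheorem}

For $\mathcal P_D$ and a fixed semialgebraic norm, \cite[Main Theorem~3]{source} gives $O(D^4\log D)$. That proof eliminates a quantifier and counts sign patterns in the space of coefficients. Elimination raises degrees, which is the source of the logarithm.

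Our proof first shows that, for any planar class, the largest strategic VC dimension over all geodesic systems is within a factor $6$ of the region dimension. It then takes $100$ random hypotheses from a shattering family and draws a dense graph along their boundaries. Euler's formula forces many crossings, while B\'ezout's theorem allows only $O(D^2)$.

\subsection{Norm costs in higher dimensions}

Write $|\cdot|$ for the Euclidean norm. For a closed set $h\subseteq\R^l$, let $U(h)$ be the closure of the set of vectors $(y-x)/|y-x|$, where $x\notin h$ and $y$ is a point of $h$ nearest to $x$. We call its elements the \emph{normals} of $h$.

\begin{definition}[Curve of normals]
A class $\cH$ \emph{has a curve of normals} if there is a definable subset $\Gamma$ of the unit sphere, of dimension at most one, such that $U(h)\setminus\Gamma$ is finite for every $h\in\cH$.
\end{definition}

Halfspaces satisfy this with $\Gamma=\emptyset$. Planar classes satisfy it with $\Gamma$ the whole circle.

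\begin{maintheorem}[Learnability under every norm]\label{main:norm}
Let $\cH$ be a definable class of closed subsets of $\R^l$. Consider the systems $N_x=\{y:\|y-x\|\le r\}$ given by a norm and a constant $r>0$.
\begin{enumerate}[label=(\alph*),itemsep=0.2em]
\item Suppose that $\cH$ is closed under translations and has no curve of normals. For every $\varepsilon>0$, there are a budget $r$ and a norm for which $\cH^{\cN}$ is not learnable. The norm is $C^2$ away from the origin and satisfies $|z|\le\|z\|\le(1+\varepsilon)|z|$.
\item Suppose that $\cH$ has a curve of normals, and that for each $h\in\cH$ either $h$ is convex or every component of its complement is convex. Then $\VC(\cH^{\cN})$ is bounded independently of the norm and the budget.
\item Suppose that $l\ge3$ and that $\cH$ is closed under translations and rotations. Then $\cH^{\cN}$ is learnable for every norm and budget if and only if every component of the complement of every hypothesis is an open convex polyhedron.
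\end{enumerate}
\end{maintheorem}

For (a), we find individuals and hypotheses such that every pair is almost exactly at distance $r$, each pair in a different direction. Small dents in the Euclidean ball then set the labels independently. For (b), we apply Theorem~\ref{thm:two} to the hyperplanes with normal in $\Gamma$, which form a two-dimensional space.

\section{Related work}\label{sec:related}

\paragraph{Strategic classification.}
Cullina, Bhagoji and Mittal~\cite{cullina} and Sundaram et al.~\cite{sundaram} bound the adversarial and strategic VC dimensions of halfspaces under an arbitrary shared seminorm. Trachtenberg and Rosenfeld~\cite{trachtenberg} study non-linear classifiers and give bounds for piecewise-linear classes with $\ell_p$ costs. Filmus et al.~\cite{source} treat definable classes with definable costs. Our positive results allow non-linear hypotheses and non-definable costs at the same time.

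\paragraph{VC dimension of balls.}
When $\cH$ consists of singletons and the budget is constant, $\cH^{\cN}$ is a family of balls. Balls of a planar norm have VC dimension three, whereas Nasz\'odi and Taschuk~\cite{naszodi} found a convex body in $\R^3$ whose translates have infinite VC dimension. Bhusal et al.~\cite{bhusal} give further examples, including nearly Euclidean norms when the radius may vary. Encoding labels along a grid of sums on the boundary of a convex body is the idea of~\cite{naszodi}. Main Theorem~\ref{main:norm}(a) finds an approximate grid of this kind for a general class.

\paragraph{Planarity arguments.}
Chepoi, Estellon and Vax\`es~\cite{chepoi} bounded the VC dimension of balls in graphs with an excluded minor by uncrossing shortest paths. Keszegh~\cite{keszegh} proved that $\sh(\cA;\cB)\le4$ for two families of pseudo-disks, using the Hanani--Tutte theorem; see also~\cite{aronov}. Lemmas~\ref{lem:uncross} and~\ref{lem:reg} adapt these arguments. Those results concern balls or Jordan regions whose boundaries cross at most twice, whereas our hypotheses may be disconnected and may cross many times. Pach and T\'oth~\cite{pach} studied intersection graphs of curves in which \emph{every} pair crosses boundedly often. Here crossings between the two families are unrestricted.

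The coloring step in Proposition~\ref{prop:reduce} is Smorodinsky's~\cite{smorodinsky}. The count in Lemma~\ref{lem:crossing} is modeled on the crossing inequality for multigraphs~\cite{szekely}.

\section{Discussion}

\paragraph{Summary of results.}
On surfaces, a learner who uses a definable model needs no regularity of the cost beyond the existence of cheapest routes. In dimension three and above, the assumption on the cost in~\cite{source} cannot be dropped, even for very simple models and nearly Euclidean norms.

\paragraph{Limitations.}
The bounds are statistical, and the learner still needs to know the neighborhoods. We have not optimized the constant in Main Theorem~\ref{main:plane}. Main Theorem~\ref{main:norm} does not decide every translation-invariant class, because of the convexity assumption in~(b).

\paragraph{Open directions.}
Can that assumption be removed? Does (b) remain true when budgets vary between individuals?

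\section{Examples}\label{sec:examples}

\paragraph{Neural networks with position-dependent effort.}
Let a route $\gamma$ in $\R^2$ cost $\int w(\gamma)|\gamma'|$, where $w\ge1$ is any continuous function. By Main Theorem~\ref{main:space}, sigmoid networks of a fixed architecture are learnable, with a bound independent of $w$ and of the budgets.

\paragraph{Incompatible tame structures.}
Two o-minimal structures need not have a common o-minimal expansion~\cite{rsw}. If $\cH$ is definable in one and $\cN$ in the other, the argument of~\cite{source} does not apply. In the plane, Theorem~\ref{thm:two} still gives learnability.

\paragraph{Combinations of linear tests.}
Let $l\ge3$. Accepting those who pass at least one of $k$ linear tests is learnable under every norm. Requiring two linear tests is not, and neither are quadratic classifiers. For tests of the form $x_i\ge a$, conjunctions of two are learnable under every norm, and conjunctions of three are not.

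\paragraph{Comparing a signal with a template.}
Accept $x\in\R^l$ if $\sum_jx_j\theta^{j-1}\ge g_a(\theta)$ for some $\theta\in[0,1]$, where $\{g_a\}$ is a definable family of continuous functions. The rejection regions are convex, and the normals lie on the normalized moment curve. This class is learnable under every norm in every dimension.

\section{Technical Background}\label{sec:background}

\paragraph{VC dimension.}
By the Sauer--Shelah--Perles lemma, a class of VC dimension at most $d$ has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ if $m\ge d\ge1$. Consequently, Boolean combinations of boundedly many sets from classes of bounded VC dimension have bounded VC dimension. Assouad's duality~\cite{assouad} states that
\begin{equation}\label{eq:dual}
\sh(\cA;\cB)\le d\quad\Longrightarrow\quad\sh(\cB;\cA)<2^{d+1}.
\end{equation}

\paragraph{O-minimality.}
We use $C^3$ cell decomposition and its standard consequences~\cite{vdd,vddm}. In a definable family, the finite members have bounded size. The components of the members are bounded in number, are path-connected, and belong to one definable family. Closure preserves dimension. A definable $C^1$ map on a manifold, of rank at most one everywhere, has image of dimension at most one.

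The triangulation theorem~\cite[Chapter~8]{vdd} says that every definable set is homeomorphic to a union of open simplices of a finite simplicial complex.

Basu~\cite{basu} proved that $m$ fibers of a closed definable set cut $\R^l$ into $O(m^l)$ cells. Every definable set is a Boolean combination of closed definable sets. Hence every definable family on a definable $X$ has polynomial cell growth.

\paragraph{Drawings.}
A \emph{clean drawing} of a finite simple graph in $X$ assigns a point to each vertex and a connecting path to each edge, so that edges with no common vertex receive disjoint paths. A graph with a clean drawing in $\R^2$ is planar. Indeed, disjoint paths are at positive distance, so we can make the drawing polygonal and generic while keeping it clean, and then apply the Hanani--Tutte theorem~\cite{tutte}. In contrast, every finite graph embeds topologically in a book~\cite{bernhart}.

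\section{Proof of Main Theorem~\ref{main:space}}\label{sec:proof1}

Call a space \emph{$t$-thin} if the complete graph $K_t$ has no clean drawing in it. Subsets of the plane are $5$-thin.

\begin{lemma}\label{lem:thin}
A definable set $X$ containing no book is $t$-thin for some $t$.
\end{lemma}

\begin{proof}
Triangulate $X$. Since there is no book, its open simplices have dimension at most two, and each open edge in $X$ is a side of at most two open triangles in $X$. Remove the vertices, say $v$ in number. What remains is a topological disjoint union of open intervals and a set $Y$, which consists of the open triangles and those of their open sides that belong to $X$.

Take disjoint closed copies of these triangles, and glue two sides whenever they represent the same open edge of $X$. The result is a compact surface, possibly disconnected. Cap its boundary to obtain a closed surface $\Sigma$, of total Euler genus $g$. There is a continuous injection $Y\to\Sigma$.

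A clean drawing of $K_{5(v+g+1)}$ contains $v+g+1$ clean drawings of $K_5$ with disjoint connected images. At most $v$ of them meet a removed vertex, and none lies in an interval. So $g+1$ of them lie in $Y$, and give disjoint clean drawings in $\Sigma$. Make them piecewise linear and take disjoint regular neighborhoods. None of these subsurfaces embeds in the plane, so each has Euler genus at least one. This is impossible, because the Euler genera of disjoint subsurfaces of $\Sigma$ sum to at most $g$.
\end{proof}

If $y\in N_x$, every geodesic from $x$ to $y$ stays in $N_x$. We need one more property of geodesics.

\begin{lemma}[Uncrossing]\label{lem:uncross}
In a geodesic neighborhood system, let $y\in N_x\setminus N_{x'}$ and $y'\in N_{x'}\setminus N_x$. Then every geodesic from $x$ to $y$ is disjoint from every geodesic from $x'$ to $y'$.
\end{lemma}

\begin{proof}
A common point $z$ would give
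\begin{align*}
r(x)+r(x')<c(x,y')+c(x',y)&\le c(x,z)+c(z,y')+c(x',z)+c(z,y)\\
&=c(x,y)+c(x',y')\le r(x)+r(x').\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:reg}
Let $X$ be $t$-thin. If $\cB$ is a family of pairwise disjoint path-connected sets, or a geodesic neighborhood system, then $\reg(\cB)<t$.
\end{lemma}

\begin{proof}
Suppose that $\cB$ shatters disjoint path-connected sets $Z_1,\dots,Z_t$, and fix $z_i\in Z_i$. For each pair $\{i,j\}$ choose $B_{ij}\in\cB$ meeting exactly $Z_i$ and $Z_j$, at points $y_{ij}\in Z_i$ and $y_{ji}\in Z_j$. Draw the edge $ij$ from $z_i$ to $y_{ij}$ inside $Z_i$, then to $y_{ji}$ inside $B_{ij}$, and then to $z_j$ inside $Z_j$. In the geodesic case, where $B_{ij}=N_x$, form the middle part from geodesics from $x$ to $y_{ij}$ and to $y_{ji}$.

Two edges $ij$ and $km$ with no common vertex can meet only if their middle parts meet. In the first case $B_{ij}$ and $B_{km}$ are distinct, hence disjoint. In the second case $y_{ij},y_{ji}\notin B_{km}$ and $y_{km},y_{mk}\notin B_{ij}$, so Lemma~\ref{lem:uncross} separates the middle parts. We obtain a clean drawing of $K_t$, a contradiction.
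\end{proof}

\begin{lemma}\label{lem:cells}
If $\cA$ has polynomial cell growth with constants $C,b$, and $\reg(\cB)\le d$, then $\sh(\cA;\cB)$ is bounded in terms of $C,b,d$.
\end{lemma}

\begin{proof}
Suppose that $\cB$ shatters $A_1,\dots,A_n\in\cA$. Their cells are disjoint and path-connected, so $\cB$ shatters no $d+1$ of them. Which of the $A_i$ a set meets is determined by which cells it meets. Therefore $2^n\le(Cn^b+1)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:thin}, $X$ is $t$-thin. Let $\cZ$ be any family of disjoint path-connected sets. Lemmas~\ref{lem:reg} and~\ref{lem:cells} bound $\sh(\cB;\cZ)$, and then \eqref{eq:dual} bounds $\sh(\cZ;\cB)$. The bound does not depend on $\cZ$, so it bounds $\reg(\cB)$. A second application of Lemma~\ref{lem:cells} bounds $\sh(\cA;\cB)$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:space}]
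Assume (i). Lemmas~\ref{lem:thin} and~\ref{lem:reg} give $\reg(\cN)<t$ for every geodesic $\cN$, with $t$ depending only on $X$. A definable class $\cH$ has polynomial cell growth, so Lemma~\ref{lem:cells} bounds $\sh(\cH;\cN)$ independently of $\cN$. By \eqref{eq:dual}, the same is true of $\sh(\cN;\cH)=\VC(\cH^{\cN})$. This proves (ii), which implies (iii).

Suppose now that $X$ contains a book. It then contains infinitely many disjoint books. In the $n$th, embed the graph with vertices $v_i$ for $i\in[n]$ and $w_S$ for $S\subseteq[n]$, in which $v_i$ is adjacent to $w_S$ when $i\in S$. On each embedded graph let $c$ be the path distance with edges of length one. For all other pairs of distinct points put $c=\infty$. This is a geodesic cost. With budget one, $v_i\in\{w_S\}^{\cN}$ if and only if $i\in S$. Hence (iii) fails.
\end{proof}

\section{Proof of Main Theorem~\ref{main:plane}}\label{sec:proof2}

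\subsection{Reduction to disjoint regions}

\begin{proposition}\label{prop:reduce}
For every class $\cH$ on $\R^2$, definable or not,
\[
\reg(\cH)\le\sup_{\cN\text{ geodesic}}\VC(\cH^{\cN})\le6\reg(\cH).
\]
\end{proposition}

\begin{proof}
Given disjoint path-connected sets, let movement inside each be free and all other movement have infinite cost. This cost is geodesic and has the given sets as neighborhoods, which proves the first inequality.

For the second, let $\cH^{\cN}$ shatter $x_1,\dots,x_n$, and put $T(y)=\{i:y\in N_{x_i}\}$. We claim that every $J\subseteq[n]$ can be colored with six colors so that no set $T(y)\cap J$ of size at least two is monochromatic.

Join $i,k\in J$ if $T(y)\cap J=\{i,k\}$ for some $y$, and draw this edge along geodesics from $x_i$ and $x_k$ to $y$. The drawing is clean by Lemma~\ref{lem:uncross}. So the graph is planar and has a vertex $i$ of degree at most five. Color $J\setminus\{i\}$ by induction, and give $i$ a color not used by its neighbors. A set $T(y)\cap J$ of size at least two either has two elements other than $i$ or is an edge at $i$. This proves the claim.

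Take $J=[n]$, and let $I$ be a color class of size at least $n/6$. For $S\subseteq I$, choose $h_S\in\cH$ such that, for all $i\in[n]$, it meets $N_{x_i}$ exactly when $i\in S$. For $i\in S$ choose $y_{i,S}\in h_S\cap N_{x_i}$. The set $T(y_{i,S})\subseteq S$ is monochromatic, so it equals $\{i\}$.

For $i\in I$, let $Z_i$ be a union of geodesics from $x_i$ to all the points $y_{i,S}$. These sets are path-connected, and they are pairwise disjoint by Lemma~\ref{lem:uncross}. Since $Z_i\subseteq N_{x_i}$, the hypothesis $h_S$ meets $Z_i$ exactly when $i\in S$. Thus $\reg(\cH)\ge n/6$.
\end{proof}

\subsection{Shattering forces crossings}

\begin{lemma}\label{lem:crossing}
Let $Z_1,\dots,Z_n\subseteq\R^2$ be disjoint compact path-connected sets, let $z_i\in Z_i$, and let $V\ge1$ be an integer. Suppose that for each $S\subseteq[n]$ we have sets $g_S,\Lambda_S\subseteq\R^2$ with $\partial g_S\subseteq\Lambda_S\subseteq g_S$, such that:
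\begin{enumerate}[itemsep=0em]
\item $g_S$ meets $Z_i$ if and only if $i\in S$;
\item $\Lambda_S$ is a union of at most $V$ compact simple arcs or points, which meet only at common endpoints;
\item $|\Lambda_S\cap\Lambda_{S'}|\le V$ whenever $S\ne S'$;
\item the sets $W_S=\{i:z_i\in g_S\}$ form a class of VC dimension at most $V$.
\end{enumerate}
Then $n\le2600V$.
\end{lemma}

\begin{proof}
We may assume that $n\ge V$.

\paragraph{Step 1: a graph for each hypothesis.}
A \emph{link} of $S$ is a subarc of one of the arcs of $\Lambda_S$ whose endpoints lie in two different sets $Z_i,Z_k$ and whose interior misses $Z_1\cup\dots\cup Z_n$. Distinct links of $S$ have disjoint interiors. Let $G_S$ be the simple graph on $[n]$ whose edges are the pairs $ik$ joined by a link. All its edges lie inside $S$.

The indices of the sets met by one arc lie in a single component of $G_S$. Otherwise we could split them into two nonempty groups with no edge between them. The groups give disjoint compact subsets of the parameter interval of the arc, and a closest pair of points from these subsets would bound a link.

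If $i\in S\setminus W_S$, then $Z_i$ meets both $g_S$ and its complement, so it meets $\Lambda_S$. These indices therefore lie in at most $V$ components of $G_S$. Hence
\begin{equation}\label{eq:edges}
|E(G_S)|\ge|S|-|W_S|-V.
\end{equation}

\paragraph{Step 2: a random union has many edges.}
Let $S$ contain each index independently with probability $1/10$. Since $W_S\subseteq S$, we have $\Pr[W_S=W]\le10^{-|W|}$ for each $W$. There are at most $(en/V)^V$ possible values of $W_S$, so $\E\,10^{|W_S|}\le(en/V)^V$. Jensen's inequality gives
\[
\E|W_S|\le V\log_{10}(en/V).
\]
Let $S_1,\dots,S_{100}$ be independent copies of $S$, and put $G=\bigcup_jG_{S_j}$. A fixed pair is an edge of $G_S$ with some probability $q\le1/100$. It is then an edge of $G$ with probability
\[
1-(1-q)^{100}\ge100q-\tfrac12(100q)^2\ge50q.
\]
Summing over pairs and using \eqref{eq:edges},
\begin{equation}\label{eq:lower}
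\E|E(G)|\ge5n-50V\log_{10}(en/V)-50V.
\end{equation}

\paragraph{Step 3: every such union is almost planar.}
Represent each edge of $G$ by one link of one of the sets $S_j$. For each $j<j'$ with $S_j\ne S_{j'}$ and each point of $\Lambda_{S_j}\cap\Lambda_{S_{j'}}$, at most one edge is represented by a link of $S_j$ with that point in its interior. Delete all these edges. There are at most $\binom{100}{2}V=4950V$ of them, and the remaining links have disjoint interiors.

Extend the link of each remaining edge $ik$ to $z_i$ inside $Z_i$ and to $z_k$ inside $Z_k$. This is a clean drawing, so the remaining graph is planar. Thus $|E(G)|\le3n+4950V$.

Together with \eqref{eq:lower}, this gives $n/V\le2500+25\log_{10}(en/V)$, which fails for $n/V\ge2600$.
\end{proof}

\subsection{Semialgebraic hypotheses}

\begin{proposition}\label{prop:semi}
$\reg(\cS_D)=O(D^2)$.
\end{proposition}

\begin{proof}
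Let the sets $h_S\in\cS_D$, $S\subseteq[n]$, shatter disjoint path-connected sets $Z_1,\dots,Z_n$. Choose a witness in $h_S\cap Z_i$ whenever $i\in S$. Replacing $Z_i$ by finitely many paths joining its witnesses, we may assume that it is compact. Fix $z_i\in Z_i$. We verify the assumptions of Lemma~\ref{lem:crossing} with $V=O(D^2)$.

\paragraph{General position.}
Fix $S$. The set $h_S$ is a union of sets $\{y:\operatorname{sign}P_j(y)=\sigma_j\text{ for all }j\}$, where the $P_j$ are nonconstant and $\sum_j\deg P_j\le D$. Given thresholds $\alpha_j,\beta_j>0$, replace the conditions
\[
P_j=0,\quad P_j>0,\quad P_j<0\qquad\text{by}\qquad|P_j|\le\alpha_j,\quad P_j\ge\beta_j,\quad P_j\le-\beta_j,
\]
and intersect with a closed disk containing all the $Z_i$. Call the resulting compact set $g_S$. If the $\beta_j$ are small, it contains the witnesses of $h_S$. With the $\beta_j$ fixed, it decreases to a subset of $h_S$ as the $\alpha_j$ decrease to zero. By compactness it misses every $Z_i$ with $i\notin S$ once the $\alpha_j$ are small. This gives condition~1.

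Call the polynomials $P_j\pm\alpha_j$ and $P_j\pm\beta_j$, together with the equation of the boundary circle, the \emph{factors} of $S$. Their product $Q_S$ has degree at most $\Delta=4D+2$. Choose the radii and thresholds one at a time, for all $S$. By avoiding finitely many values at each choice, we ensure that all factors are pairwise coprime, have smooth real zero sets, and vanish at no $z_i$. Here we use that a polynomial $P$ has finitely many critical values, and that an irreducible polynomial divides $P-\theta$ for at most one $\theta$.

\paragraph{Arcs and crossings.}
Put $\Lambda_S=g_S\cap\{Q_S=0\}$. This set contains $\partial g_S$. B\'ezout's theorem gives $|\Lambda_S\cap\Lambda_{S'}|\le\Delta^2$, which is condition~3.

The zero set of a factor of degree $d$ has $O(d^2)$ components~\cite{warren}, and meets the zero sets of the other factors of $S$ in at most $d\Delta$ points. Cut it at these points, and at two more points on each compact component. Over all factors of $S$ this produces $O(D^2)$ points and open arcs. The signs of all factors are constant on each piece, so each piece lies in $g_S$ or misses it. The closures of the pieces in $g_S$ give condition~2.

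\paragraph{Traces on the points $z_i$.}
Suppose that the sets $W_S$ shatter $m\ge3\Delta^2$ indices. Polynomials of degree at most $d$, where $1\le d\le\Delta$, form a space of dimension at most $3d^2$. They therefore realize at most $(m/d^2)^{3d^2}$ vectors of nonzero signs on the corresponding $m$ points. For factor degrees $d_1,d_2,\dots$ with sum at most $\Delta$, the binary logarithm of the number of sign tables is at most
\[
\sum_j3d_j^2\Bigl(\log_2\frac m{\Delta^2}+2\log_2\frac\Delta{d_j}\Bigr)\le3\Delta^2\log_2\frac m{\Delta^2}+6\Delta^2,
\]
where we used $\log_2x\le x$. There are at most $2^\Delta$ degree sequences.

The set $\{Q_S\ne0\}$ has $O(\Delta^2)$ components~\cite{warren}. Each table that occurs thus divides the points into $O(\Delta^2)$ groups with equal signs, and the trace of $g_S$ is a union of groups. Hence
\[
m\le3\Delta^2\log_2(m/\Delta^2)+O(\Delta^2),
\]
so $m=O(D^2)$. This is condition~4.
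\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:plane}]
Propositions~\ref{prop:reduce} and~\ref{prop:semi} give the upper bound. For the lower bound, choose $\binom{D+2}{2}$ points on which polynomials of degree at most $D$ can take arbitrary values. For each labeling choose a polynomial with the corresponding values $\pm1$. These finitely many polynomials keep their signs on norm balls of some radius $\rho>0$ around the points. Scaling the plane by $r/\rho$ gives a shattered set for the budget $r$.
\end{proof}

\section{Proof of Main Theorem~\ref{main:norm}}\label{sec:proof3}

Throughout, $\dist$ is Euclidean distance. Let $y$ be a point of a closed set $h$ nearest to $x\notin h$. Then
\begin{equation}\label{eq:touch}
\dist(\cdot,h)\le|\cdot-\,y|,\quad\text{with equality at }x.
\end{equation}
So if $\dist(\cdot,h)$ is differentiable at $x$, its negative gradient there is the normal $(y-x)/|y-x|$.

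Moreover, $U(h)$ is the closure of the normals obtained from any dense subset of the complement of $h$. Indeed, $y$ is the only nearest point of the midpoint of $[x,y]$, so the nearest points of any sequence tending to that midpoint tend to $y$.

\subsection{Proof of (a)}

\paragraph{Step 1: a point where the normal moves in two directions.}
Write $\cH=\{h_a\}$, and let $\delta(a,x)=\dist(x,h_a)$ on the set where $h_a\ne\emptyset$ and $x\notin h_a$. Decompose this set into $C^3$ cells on which $\delta$ is $C^3$, with the coordinates $a$ first. Call a cell \emph{full} if its fibers are open in $\R^l$. A full cell is open in $A\times\R^l$, where its base $A$ is a $C^3$ manifold. On full cells put $u=-\nabla_x\delta$.

Let $E$ be the part of the full cells where the Hessian $\nabla_x^2\delta$ is nonzero, and let $\Gamma$ be the closure of $u(E)$. Fix $a$ with $h_a\ne\emptyset$. The fibers of the full cells are dense in the complement of $h_a$. The subset of these fibers where the Hessian vanishes is a finite union of connected $C^1$ cells, and $u$ is constant on each. Hence $U(h_a)\setminus\Gamma$ is finite.

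Since $\cH$ has no curve of normals, $\dim u(E)\ge2$. So the differential $du$ has rank at least two at some $(a_0,x_0)\in E$. Use a $C^3$ chart of the base in which $a_0=0$, and let $r$, $e$ and $M$ be the values of $\delta$, $u$ and $\nabla_x^2\delta$ at this point. The budget will be $r$.

\paragraph{Step 2: an approximate grid of tangencies.}
Since $|u|=1$, the image of $du$ is orthogonal to $e$. As $M$ is symmetric, it follows that $Me=0$. Let $e_1$ be a unit eigenvector of $M$ with eigenvalue $\kappa\ne0$. Then $du(0,-e_1/\kappa)=e_1$.

By the rank condition, there is a tangent vector $(\alpha,\xi)$ for which $e_2=du(\alpha,\xi)$ is a unit vector orthogonal to $e_1$. We have $du(0,e)=0$ and $d\delta(0,e)=-1$. After adding a multiple of $e$ to $\xi$, we may therefore assume that $d\delta(\alpha,\xi)=0$.

Put $F(s,t)=\delta(t\alpha,\,x_0-se_1/\kappa+t\xi)$. Then $\partial_sF=\ip{u}{e_1}/\kappa$. At the origin, both first derivatives of $F$ vanish, $\partial_s^2F=1/\kappa$, and $\partial_t\partial_sF=\ip{e_2}{e_1}/\kappa=0$. So for some $\gamma\in\R$, all small $\eta>0$ and all $|s|,|t|\le2\eta$,
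\[
F(s,t)=r+\frac{s^2}{2\kappa}+\gamma t^2+O(\eta^3).
\]
Let $\tau=\eta^{5/2}$, and define
\[
x(s)=x_0-\frac s\kappa e_1+\Bigl(\frac{s^2}{2\kappa}+\tau\Bigr)e,\qquad h(t)=h_{t\alpha}-t\xi-\gamma t^2e.
\]
By translation invariance, $h(t)\in\cH$. The distance from $x(s)$ to $h(t)$ is obtained from $F(s,t)$ by shifting the spatial argument of $\delta$ by $(s^2/(2\kappa)+\gamma t^2+\tau)e$. The derivative of $\delta$ in direction $e$ is $-1+O(\eta)$ along this shift. Therefore
\begin{equation}\label{eq:grid}
\dist(x(s),h(t))=r-\tau+O(\eta^3),\qquad u_{s,t}=e+se_1+te_2+O(\eta^2),
\end{equation}
where $u_{s,t}$ is the direction from $x(s)$ to its nearest point in $h(t)$.

\paragraph{Step 3: the norm.}
Take orthonormal coordinates whose first two basis vectors are $e_1,e_2$ and whose last is $e$. Write $v'$ for the first $l-1$ coordinates of $v$.

For each $n$, choose distinct $s_i\in(1,2)$ for $i\in[n]$ and distinct $t_S\in(1,2)$ for $S\subseteq[n]$. Put $p_{i,S}=(s_i,t_S,0,\dots,0)\in\R^{l-1}$. Choose $\rho_n>0$ so that the closed balls of radius $\rho_n$ around these points are disjoint and lie in the annulus $\{1<|p|<3\}$. Let $b_n\colon\R^{l-1}\to[0,1]$ be smooth and supported in this annulus, equal to $0$ on the ball around $p_{i,S}$ if $i\in S$, and equal to $1$ on it if $i\notin S$.

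Choose $0<\eta_n<1/6$ with
\[
\eta_{n+1}<\eta_n/3,\qquad\eta_n^{1/4}\le\rho_n/n,\qquad\eta_n^{1/4}\|b_n\|_{C^2}\le2^{-n}\varepsilon.
\]
For unit vectors $v$ with $\ip ve\ge0$, let
\[
\varphi(v)=\sum_n\eta_n^{9/4}\,b_n(v'/\eta_n),
\]
and extend by $\varphi(-v)=\varphi(v)$. The summands have disjoint supports, contained in $\{|v'|<1/2\}$. The series converges in $C^2$, its $C^2$ norm is $O(\varepsilon)$, and $0\le\varphi\le\varepsilon$.

Put $\|z\|=|z|\,(1+\varphi(z/|z|))$ and $\|0\|=0$. Away from the origin, the Hessian of $\|z\|^2$ is $2I+O(\varepsilon)$. We may assume that $\varepsilon$ is small. Then $\|z\|^2$ is convex, so $\|\cdot\|$ is a norm, and it has the required regularity and bounds.

\paragraph{Step 4: shattering.}
Let $n$ be large and $\eta=\eta_n$. Put $x_i=x(\eta s_i)$ and $h_S=h(\eta t_S)$. All constants below are independent of $n$, $i$ and $S$. Fix $i$ and $S$, let $\delta_0=\dist(x_i,h_S)$, and let $u_0$ be the direction to the nearest point. By \eqref{eq:grid},
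\[
r-2\tau<\delta_0<r,\qquad u_0'/\eta=p_{i,S}+O(\eta).
\]
If $i\in S$, then $\varphi(u_0)=0$. Moving to the nearest point costs $\delta_0<r$, so $x_i\in h_S^{\cN}$.

Let $i\notin S$, and suppose that some $z\in h_S$ satisfies $\|z-x_i\|\le r$. Then $\delta_0\le|z-x_i|\le r$. Put $v=(z-x_i)/|z-x_i|$. By Taylor's theorem there are constants $c_0,C>0$ such that, for $|w|\le c_0$,
\[
\delta_0-\ip{u_0}{w}-C|w|^2\le\dist(x_i+w,h_S)\le|z-x_i-w|\le r-\ip vw+C|w|^2.
\]
Thus $\ip{v-u_0}{w}\le2\tau+2C|w|^2$. Taking $w=\lambda(v-u_0)$ with $\lambda=\min\{c_0/2,1/(4C)\}$ gives $|v-u_0|^2\le4\tau/\lambda$. Hence $v'/\eta=p_{i,S}+O(\eta^{1/4})$, which is within $\rho_n$ of $p_{i,S}$ for large $n$. So $\varphi(v)=\eta^{9/4}$, and
\[
\|z-x_i\|\ge(r-2\eta^{5/2})(1+\eta^{9/4})>r,
\]
a contradiction. Therefore $\cH^{\cN}$ shatters $x_1,\dots,x_n$ for every large $n$.\qed

\subsection{Proof of (b)}

Let $K$ be the norm ball of radius $r$, and let $w(u)=\max_{z\in K}\ip zu$. This function is continuous.

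Suppose first that $h$ is nonempty and convex. If $x+K$ misses $h$, a closest pair of points gives a strictly separating direction that is a normal of $h$. So
\begin{equation}\label{eq:convex}
x\notin h^{\cN}\iff\exists u\in U(h):\ \ip xu+w(u)<\inf_{y\in h}\ip yu.
\end{equation}

Next let $C$ be a convex component of the complement of $h$, and put $g_C(u)=\sup_{y\in C}\ip yu$. We claim that
\begin{equation}\label{eq:component}
C=\{z:\ip zu<g_C(u)\text{ for all }u\in U(h)\}.
\end{equation}
The inclusion from left to right holds because $C$ is open. For the converse, let $z\in\partial C$. Take $x_k\in C$ tending to $z$, with nearest points $y_k\in h$ and normals $u_k$. Then $y_k\in\partial C$ and $y_k\to z$. A supporting hyperplane of $C$ at $y_k$ also supports the ball around $x_k$ through $y_k$, so its normal is $u_k$. A limit point $u\in U(h)$ of the $u_k$ thus satisfies $g_C(u)=\ip zu$. For a general $z\notin C$, use such a normal at the point where a segment from $C$ to $z$ leaves $C$. This proves \eqref{eq:component}, and hence
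\begin{equation}\label{eq:concave}
x+K\not\subseteq C\iff\exists u\in U(h):\ \ip xu+w(u)\ge g_C(u).
\end{equation}

The connected set $x+K$ misses $h$ exactly when it lies in one of the boundedly many components of the complement. By \eqref{eq:convex} and \eqref{eq:concave}, every $h^{\cN}$ is therefore a Boolean combination of boundedly many sets
\[
\{x:\exists u\in U(h),\ \ip xu+w(u)\bowtie g(u)\}.
\]
Here $\bowtie$ is $<$ or $\ge$, and $g$ ranges over a definable family of extended-real functions that does not depend on $K$.

Split $U(h)$ into $U(h)\setminus\Gamma$ and its intersections with the finitely many cells of $\Gamma$. The first part has bounded size, and each of its points contributes a halfspace in $x$, possibly trivial. It remains to treat one cell $\gamma$ of $\Gamma$. This is a point or an open arc, so $\gamma\times\R$ is homeomorphic to a subset of the plane. The condition to be tested is that the sets
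\[
A_x=\{(u,\ip xu+w(u)):u\in\gamma\}\quad\text{and}\quad B=\{(u,t):u\in\gamma\cap U(h),\ t\bowtie g(u)\}
\]
intersect. The sets $B$ form a definable family. The sets $A_x$ are the images of a definable family under the homeomorphism $(u,t)\mapsto(u,t+w(u))$. Both families thus have polynomial cell growth, with constants independent of $K$. Theorem~\ref{thm:two} bounds the VC dimension of the sets $\{x:A_x\cap B\ne\emptyset\}$, and (b) follows.\qed

\subsection{Proof of (c)}

If all complementary components are convex polyhedra, then the normals of each hypothesis are among finitely many facet normals. Part (b) applies with $\Gamma=\emptyset$.

Conversely, suppose that $\cH^{\cN}$ is always learnable. By (a), $\cH$ has a curve of normals $\Gamma$. It has measure zero in the sphere, because $l\ge3$. If some $h\in\cH$ had infinitely many distinct normals $u_1,u_2,\dots$, then a uniformly random rotation $R$ would almost surely send all of them outside $\Gamma$. This is impossible, since $Rh\in\cH$. So every $U(h)$ is finite.

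Fix a nonempty $h\in\cH$, and let $\delta=\dist(\cdot,h)$. This function is $C^1$ on a dense open definable subset of the complement, where its gradient takes finitely many values. It is therefore affine on each of the finitely many components of that subset. By continuity, $\delta$ agrees at every point outside $h$ with one of finitely many affine functions. On any segment that misses $h$ it is thus piecewise affine. By \eqref{eq:touch} its slope cannot increase at a breakpoint, so it is concave on the segment.

Let $C$ be a component of the complement, and fix $x\in C$. The set of $z\in C$ with $[x,z]\subseteq C$ is nonempty and open. It is also closed in $C$, because concavity gives $\delta\ge\min\{\delta(x),\delta(z)\}$ on $[x,z]$, and this inequality passes to limits. So it is all of $C$, and $C$ is convex. By \eqref{eq:component}, $C$ is an intersection of finitely many open halfspaces.\qed

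\end{document}
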